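# A converse to OptShrink: above the SVD threshold, singular value shrinkage optimally denoises an isotropic low-rank signal only if the noise is asymptotically rotationally invariant

Claude

*Autonomous unpublished manuscript*

**Abstract.** OptShrink estimates a low-rank signal matrix by reweighting the singular vectors of a noisy measurement. We ask for which noise distributions nothing better is possible. The signal has fixed rank, distinct strengths and isotropic Gaussian factors, and the dimensions grow proportionally. The additive noise has a limiting singular value distribution, no outliers above its edge and an operator norm with bounded moments. It is otherwise arbitrary.

Suppose that at least one signal component is above the SVD threshold. We prove that the best singular value shrinker then has an asymptotic excess risk of at least a constant times the seventh power of a Wasserstein distance between the noise and a randomly rotated copy of itself. Conversely, if this distance vanishes, OptShrink is asymptotically Bayes optimal above and below the threshold. This direction needs two more conditions: the Fisher information of the noise is stable under small white perturbations, and the non-principal components are uninformative. Under these conditions, optimality above the threshold is equivalent to asymptotic rotational invariance.

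The first result is constructive. We find corrections to the singular vectors whose oracle weights can be computed from the data without knowing the noise law. They give an algorithm that is asymptotically never worse than OptShrink and that, with a suitable input, is strictly better whenever the distance stays away from zero.

## 1. Introduction

Consider an $n\times m$ measurement matrix

$$Y=S+X,\qquad S=\sum_{k=1}^r\theta_k u_kv_k^T, \tag{1.1}$$

where $S$ is a low-rank signal and $X$ is noise. Write $Y=\sum_i\hat\sigma_i\hat u_i\hat v_i^T$ for its singular value decomposition (SVD). By a *shrinker* we mean an estimator

$$\hat S=\sum_i \omega_i(Y)\,\hat u_i\hat v_i^T \tag{1.2}$$

whose weights are arbitrary functions of the whole matrix $Y$.

Nadakuditi [16] found the limiting optimal weights of the principal components and showed that they can be estimated from the spectrum of $Y$. The resulting algorithm is OptShrink. When the signal vectors are isotropic, its performance depends on the noise only through the limiting singular value distribution.

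That paper ends by asking how the limits of SVD-based estimation compare with the limits of estimation by arbitrary algorithms. In particular, it asks whether an unstructured signal can be estimated at all below the SVD threshold.

### 1.1. When is reweighting enough?

Call the noise *invariant* if its law is unchanged by left and right multiplication by orthogonal matrices. For invariant noise and an isotropic signal, the posterior mean is equivariant and is therefore a shrinker; compare [20].

Shrinkage is known to be improvable in several particular non-invariant models. Entrywise transformations help for i.i.d. non-Gaussian noise [13, 15, 18]. Whitening or rescaling helps for colored and heteroscedastic noise [8, 10, 11, 24]. Each of these methods uses the specific form of its model.

This leaves open whether some other noise, with complicated dependence between its entries, could make the SVD optimal without being close to invariant. We show that this cannot happen once one signal component is above the SVD threshold. Any macroscopic failure of invariance can be converted into a nonvanishing reduction of the squared error.

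### 1.2. Form of the improvement

We add to a shrinker a multiple of a matrix

$$T=x\hat v_1^T+\hat u_1y^T,\qquad x\perp\hat u_1,\quad y\perp\hat v_1 .$$

This tilts the leading singular vectors. The best multiple is determined by the unobservable inner product $\langle S,T\rangle$.

We construct a family of such matrices for which this inner product is asymptotically observable, whatever the noise law. It equals the leading OptShrink weight times a statistic $\kappa$ that tests for left rotational invariance. The family is indexed by an arbitrary bounded function of a noisier copy of $Y$, which we call a *probe*. Applied to $Y$ and $Y^T$, probes detect every macroscopic failure of invariance.

### 1.3. Contributions

Under the signal and noise assumptions of Section 2.1, we prove three results.

- Theorem 2.1 bounds the excess risk of shrinkage from below by the distance of the noise from invariance. It requires one component above the threshold, but no density, independence or parametric form for the noise.
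- Theorem 2.2 shows that approximate invariance makes OptShrink asymptotically Bayes optimal, under a regularity condition and a condition on the limiting spectrum. For such noise, nothing can be estimated when all components are below the SVD threshold.
- Theorem 2.4 shows that, above the threshold, the weight of the correction is observable.

To our knowledge, no general necessity theorem was previously available. On the sufficiency side, optimal shrinkers for white noise were found in [7, 20]. Barbier, Camilli, Mondelli and Sáenz [1] found that PCA is optimal for an isotropic spike in certain polynomial invariant ensembles. Chen et al. [4] give replica predictions for rectangular trace ensembles, and Dudeja, Liu and Ma [5] prove optimality of message passing within a class of iterative algorithms. The last three works assume exact invariance.

Several of our ideas have classical sources. Eaton [6] characterized spherical random vectors by the vanishing of certain conditional means, which is a fixed-dimensional relative of Theorem 2.1. We use Stein's identity [21] together with auxiliary noise, as in data fission [12]. The form of the correction was suggested by Hörmander's bracket condition [9]. The rotational score in Section 5 is a matrix analogue of Voiculescu's liberation gradient [23].

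Section 2 states the results and the algorithm. Section 3 discusses examples and limitations. Sections 4–6 contain the proofs.

## 2. Main results and a new algorithm

### 2.1. Setup and notation

All matrices are real. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $|\cdot|$ for the Euclidean norm, and $\langle A,B\rangle=\operatorname{Tr}A^TB$. Let $q=\min(n,m)$ and $n/m\to c\in(0,\infty)$. The following assumptions are in force throughout.

**(A1)** The rank $r$ and the numbers $\theta_1>\dots>\theta_r>0$ are fixed. The vectors $u_k\sim\mathcal N(0,I_n/n)$ and $v_k\sim\mathcal N(0,I_m/m)$ are independent of each other and of $X$.

**(A2)** The empirical distribution of the $n$ eigenvalues of $(XX^T)^{1/2}$ converges weakly in probability to a nonrandom compactly supported law $\mu$. Moreover, $\|X\|\to b:=\max\operatorname{supp}\mu$ in probability, and $\sup_n\mathbb E\|X\|^j<\infty$ for every $j$.

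Put $\tilde\mu=c\mu+(1-c)\delta_0$ and

$$\phi(z)=\int\frac{z\,d\mu(t)}{z^2-t^2},\qquad \tilde\phi(z)=\int\frac{z\,d\tilde\mu(t)}{z^2-t^2},\qquad D=\phi\tilde\phi .$$

Let $r_{\rm eff}$ be the number of components above the SVD threshold, that is, with $\theta_k^2>1/D(b^+)$. For $i\le r_{\rm eff}$, define $\rho_i>b$ and $w_i>0$ by

$$D(\rho_i)=\theta_i^{-2},\qquad w_i=-2D(\rho_i)/D'(\rho_i).$$

We use the following results of Benaych-Georges and Nadakuditi [3]; see also [16, Theorem 2.1 and its proof]. For $i\le r_{\rm eff}$ and $k\ne i$, in probability,

$$\begin{gathered}
\hat\sigma_i\to\rho_i,\qquad \hat\sigma_{r_{\rm eff}+1}\to b,\qquad \langle\hat u_i,u_k\rangle\to0,\qquad\langle\hat v_i,v_k\rangle\to0,\\
\langle\hat u_i,u_i\rangle^2\to\phi(\rho_i)w_i,\quad \langle\hat v_i,v_i\rangle^2\to\tilde\phi(\rho_i)w_i,\quad \theta_i\langle\hat u_i,u_i\rangle\langle\hat v_i,v_i\rangle\to w_i .
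\end{gathered}\tag{2.1}$$

These do not require invariance of $X$. Given the rank $r_{\rm eff}$, OptShrink returns

$$\hat S_{\rm opt}=\sum_{i\le r_{\rm eff}}w_i\hat u_i\hat v_i^T$$

up to an error that vanishes in probability.

Let $R_n$ be the infimum of $\mathbb E\|S-\hat S\|_F^2$ over all estimators, and let $R_n^{\rm shr}$ be the infimum over shrinkers (1.2). Both classes may use the noise law and the $\theta_k$.

For random matrices $A$ and $A'$, set

$$\mathsf W(A,A')=q^{-1}\inf\mathbb E\|A-A'\|_*,$$

where the infimum is over couplings. Let $X^\circ=UXV^T$, with $U$ and $V$ Haar orthogonal and independent of each other and of $X$. The *asymmetry* of the noise is

$$\mathcal W_n=\mathsf W(X,X^\circ).$$

We call the noise *asymptotically invariant* if $\mathcal W_n\to0$. Since $\|A\|_*^2/q\le\|A\|_F^2\le\|A\|\,\|A\|_*$, under (A2) this is equivalent to the existence of couplings with

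$$n^{-1}\mathbb E\|X-X^\circ\|_F^2\to0. \tag{2.2}$$

### 2.2. Theoretical results

**Theorem 2.1 (Invariance is necessary).** *Assume (A1), (A2) and $r_{\rm eff}\ge1$. There is a constant $C$, depending only on $c$, $\mu$ and $\theta_1$, such that*

$$R_n^{\rm shr}-R_n\ \ge\ C^{-1}\,\mathcal W_n^{\,7}-o(1).$$

The converse needs two conditions. The first excludes structure in the noise at scales too fine for $\mathcal W_n$ to see.

Let $B_s$ be an $n\times m$ matrix of independent Brownian motions, each with variance $s/n$, independent of $X$. Let $\pi_s$ be the density of $X_s=X+B_s$, and put

$$\psi_s=-n^{-1}\nabla\log\pi_s,\qquad \mathcal F_n(s)=n^{-1}\mathbb E\|\psi_s(X_s)\|_F^2 .$$

**(R) Regularity.** The noise has a density $\pi_0$ with $\sqrt{\pi_0}\in H^1$, $\sup_n\mathcal F_n(0)<\infty$, and

$$\lim_{s\downarrow0}\limsup_n\,[\mathcal F_n(0)-\mathcal F_n(s)]=0 .$$

The second condition excludes informative non-principal components, which can occur even in invariant noise [17]. Define probability measures $\nu_k$ and $\tilde\nu_k$ on $[0,\infty)$ by

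$$\int\frac{z\,d\nu_k(t)}{z^2-t^2}=\frac{\phi(z)}{1-\theta_k^2D(z)},\qquad \int\frac{z\,d\tilde\nu_k(t)}{z^2-t^2}=\frac{\tilde\phi(z)}{1-\theta_k^2D(z)}. \tag{2.3}$$

They describe how $u_k$ and $v_k$ are distributed over the spectrum of $Y$; see (6.3).

**(P) Only principal components are informative.** For each $k$, the restrictions of $\nu_k$ and $\tilde\nu_k$ to $[0,b]$ are absolutely continuous with respect to $\mu$ and $\tilde\mu$, respectively.

Section 3.2 gives simple sufficient conditions for (R) and (P).

**Theorem 2.2 (Invariance is sufficient).** *Assume (A1), (A2), (R) and (P). If $\mathcal W_n\to0$, then*

a) $\mathbb E\big\|\mathbb E[S\mid Y]-\hat S_{\rm opt}\big\|_F^2\to0$;

b) $R_n\to\sum_{k\le r}\theta_k^2-\sum_{i\le r_{\rm eff}}w_i^2$.

*In particular, if $r_{\rm eff}=0$, no estimator is asymptotically better than zero.*

The two theorems combine to give a characterization.

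**Corollary 2.3 (When the SVD is optimal).** *Assume (A1), (A2), (R), (P) and $r_{\rm eff}\ge1$. The following are equivalent:*

a) *the noise is asymptotically invariant;*

b) $\mathbb E\|S-\hat S_{\rm opt}\|_F^2-R_n\to0$;

c) $R_n^{\rm shr}-R_n\to0$.

### 2.3. A new algorithm

A *probe* is a measurable map $\mathsf N$ from $n\times m$ matrices to antisymmetric $n\times n$ matrices of operator norm at most one. It may depend on $n$ and need not be continuous.

---

**Algorithm 1.** Data-driven correction of the leading singular vectors.

*Input:* $Y$, a shrinker $\hat S$ such as the output of OptShrink, a number $\tau\in(0,1]$, and a probe $\mathsf N$.

1. Compute the leading singular triplet $(\hat\sigma,\hat u,\hat v)$ of $Y$. If $\hat\sigma$ is not simple, return $\hat S$. Set $P=I-\hat u\hat u^T$, $Q=I-\hat v\hat v^T$ and $Y_1=PYQ$.

2. Form
$$\varphi(z)=\tfrac1n\operatorname{Tr}\,z(z^2-Y_1Y_1^T)^{-1},\qquad \tilde\varphi(z)=\tfrac1m\operatorname{Tr}\,z(z^2-Y_1^TY_1)^{-1}.$$
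Set $\hat D=\varphi\tilde\varphi$ and $\hat w=-2\hat D(\hat\sigma)/\hat D'(\hat\sigma)$.

3. Draw an $n\times m$ matrix $G$ with i.i.d. $\mathcal N(0,1/n)$ entries. Set
$$Z=Y+\tau G,\qquad H=G/\tau,\qquad \Omega=HY^T-YH^T,\qquad N=\mathsf N(Z).$$

4. Compute $\zeta=PN(\Omega-I)\hat u$ and $\kappa=\frac1{2n}\operatorname{Tr}(N\Omega)$.

5. Compute
$$T=P\Big\{\big(\hat\sigma\varphi(\hat\sigma)+\tfrac mn\big)\zeta+HY^T\zeta\Big\}\hat v^T-\hat u\Big\{\tfrac mn\tilde\varphi(\hat\sigma)Y^T\zeta+\hat\sigma H^T\zeta\Big\}^TQ .$$

6. Return $\hat S_+=\hat S+\varepsilon T$, where $\varepsilon=\hat w\kappa/\max(1,\|T\|_F^2)$.

---

**Theorem 2.4 (The correction has an observable weight).** *Assume (A1), (A2) and $r_{\rm eff}\ge1$. For every fixed $\tau$ and every sequence of probes:*

a) $\langle S,T\rangle-\hat w\kappa\to0$ *in probability.*

b) *Simultaneously for all shrinkers $\hat S$,*

$$\|S-\hat S_+\|_F^2\ \le\ \|S-\hat S\|_F^2-\frac{(\hat w\kappa)^2}{\max(1,\|T\|_F^2)}+o_P(1).$$

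A poor probe therefore does no asymptotic harm, and the algorithm computes a lower bound on its own gain. The probe may be the output of any learning procedure run on $Z$.

We prove Theorem 2.1 by showing that, when $\mathcal W_n$ stays away from zero, some probe for $Y$ or for $Y^T$ has a nonvanishing expected gain.

## 3. Discussion and extensions

### 3.1. Recognizing asymmetric noise

By (2.2), the noise is not asymptotically invariant if some statistic that is Lipschitz for $n^{-1/2}\|\cdot\|_F$ has different limiting means under $X$ and $X^\circ$.

For example, take $(nm)^{-1}\sum_{ij}h(\sqrt m X_{ij})$ with $h$ bounded and Lipschitz. The rescaled entries of $X^\circ$ are asymptotically Gaussian. Theorem 2.1 therefore gives a positive gap whenever the averaged law of the rescaled entries has a non-Gaussian limit, however the entries depend on one another. Statistics of adjacent pairs can detect dependence even when the entries are Gaussian and uncorrelated.

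Probes can be explicit. Let $A$ be symmetric and traceless, with bounded norm, and put $N_0(Z)=AZZ^T-ZZ^TA$. Identity (5.2), applied to $f(z)=\frac12\operatorname{Tr}(Azz^T)$, gives

$$\tfrac1{2n}\mathbb E\operatorname{Tr}(N_0\Omega)=\tfrac1n\mathbb E\operatorname{Tr}(AXX^T).$$

After truncation and rescaling, $N_0$ is a probe. Any guess $A$ that has nonvanishing correlation with the row covariance of the noise thus gives a strict improvement.

Suppose that no $\nu_k$ has an atom in $[0,b]$. Then (6.3) gives $\max_{i>r_{\rm eff}}|\langle\hat u_i,u_k\rangle|\to0$, and hence $\sum_{i>r_{\rm eff}}(\hat u_i^TS\hat v_i)^2\to0$. In this case OptShrink matches the oracle that knows $S$ and reweights all $q$ components. Any gain from Algorithm 1 is then a gain over that oracle.

### 3.2. The conditions (R) and (P)

Condition (R) holds if $\psi_0$ is $L$-Lipschitz in Frobenius norm, with $L$ independent of $n$. Integration by parts gives $\mathcal F_n(0)\le Lm/n$. Since $\psi_s(X_s)=\mathbb E[\psi_0(X)\mid X_s]$, we also have

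$$\mathcal F_n(0)-\mathcal F_n(s)\le n^{-1}\mathbb E\|\psi_0(X)-\psi_0(X_s)\|_F^2\le L^2sm/n .$$

The condition is also generic for noise with a white component. For an arbitrary $X$, the functions $\mathcal F_n(t)$ are decreasing and at most $m/(nt)$. Along any subsequence on which they converge, $X_t$ satisfies (R) for all but countably many $t>0$.

Some regularity is needed. Round the entries of white Gaussian noise to $n^{-2}\mathbb Z$, so that $\mathcal W_n\to0$. Almost surely, $S+K$ has rank greater than $r$ for every nonzero matrix $K$ with entries in this lattice. Hence $Y$ determines $S$ and $R_n=0$.

For (P), suppose that $c\le1$ and that $\mu$ has a density supported on $[a,b]$ that is continuous and positive on $(a,b)$. The transforms in (2.3) equal $(1/\phi-\theta_k^2\tilde\phi)^{-1}$ and $(1/\tilde\phi-\theta_k^2\phi)^{-1}$. Taking imaginary parts shows that they are bounded near compact subsets of $(a,b)$.

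Condition (P) can therefore fail only through an atom at some $x\in[0,a]\cup\{b\}$ with $\theta_k^2D(x+i0)=1$. For the Marchenko–Pastur law, $z^2=1+c+cD+1/D$ and $D'(b^+)=-\infty$. There is then no such atom, and (P) holds at all signal strengths.

### 3.3. Limitations and open problems

Theorem 2.1 concerns the risk above the SVD threshold. It does not assert that every asymmetry lowers the threshold itself, and we leave that question open.

The probe used in its proof depends on the noise law, and we do not claim that it can always be evaluated efficiently. We also do not claim that the exponent $7$ is sharp. Finally, the missing-entry model of [16] masks the signal as well as the noise, so it is not an instance of (1.1).

## 4. Proof of Theorem 2.4

Write $u,v,\theta,w$ for $u_1,v_1,\theta_1,w_1$, and $\phi,\tilde\phi$ for $\phi(\rho_1),\tilde\phi(\rho_1)$. Put

$$\xi=\hat\sigma\zeta,\qquad\eta=Y^T\zeta,\qquad K=\tau^{-2}ZY^T .$$

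Then $\xi\perp\hat u$, $\eta\perp\hat v$, $H=(Z-Y)/\tau^2$ and $\Omega=K-K^T$.

We regard these quantities as functions of $(Y,Z)$. A prime denotes a directional derivative in $Y$ with $Z$ held fixed, as in $\zeta'[E]$. In particular, $N$ is never differentiated.

Fix a large constant $L$ and a number $\delta>0$ smaller than the limit of $\hat\sigma_1-\hat\sigma_2$. Consider the set on which

$$|u|,|v|<2,\qquad\|Y\|,\|Z\|<L,\qquad\hat\sigma_1-\hat\sigma_2>\delta .$$

On this set the leading triplet is locally smooth in $Y$, up to the joint sign of $(\hat u,\hat v)$, and its derivative is bounded independently of $n$. Thus $\zeta,\xi,\eta$ and their derivatives are bounded there.

Choose a Lipschitz cutoff $\chi$, depending on the five displayed quantities, that vanishes off this set and equals one with probability tending to one. All estimates below are made on this set. Implied constants may depend on $\tau$, but not on $n$ or on the probe.

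Define bounded vectors $d\in\mathbb R^m$ and $\tilde d\in\mathbb R^n$ by

$$d_j=\frac1n\sum_i\frac{\partial\xi_i}{\partial Y_{ij}},\qquad \tilde d_i=\frac1n\sum_j\frac{\partial\eta_j}{\partial Y_{ij}},$$

and put $p=H^T\xi+d$ and $\tilde p=H\eta+\tilde d$.

**Lemma 4.1.** *In probability,*

$$\langle S\hat v,\ \phi\xi+\tilde p\rangle-\langle S^T\hat u,\ \tfrac mn\tilde\phi\eta+p\rangle\to0 .$$

*Proof.* Condition on $X$, $Z$ and all signal vectors except $u$. The conditional density of $u$ is proportional to

$$\exp\Big(-\frac n2|u|^2-\frac n{2\tau^2}\|Z-Y\|_F^2\Big).$$

It is Gaussian with precision $n\lambda I$, where $\lambda=1+\theta^2|v|^2/\tau^2$. Its negative logarithmic gradient is $n(u-\theta Hv)$. For a bounded Lipschitz vector field $F(u)$ with Jacobian $DF$, two Gaussian integrations by parts give

$$\mathbb E\Big(\langle u-\theta Hv,F\rangle-\frac1n\operatorname{div}F\Big)^2=\frac\lambda n\mathbb E|F|^2+\frac1{n^2}\mathbb E\operatorname{Tr}\big((DF)^2\big). \tag{4.1}$$

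Let $\alpha=\langle u,\hat u\rangle$ and $\beta=\langle v,\hat v\rangle$, and take $F=\chi\alpha\xi$. This field does not depend on the sign of $(\hat u,\hat v)$. It is bounded and Lipschitz uniformly in $n$, so the right side of (4.1) is $O(1/n)$.

Since $\partial Y/\partial u_i=\theta e_iv^T$, we have $n^{-1}\operatorname{div}_u\xi=\theta\langle d,v\rangle$. Differentiating the scalar factor $\chi\alpha$ contributes $O(1/n)$. Therefore

$$\alpha\langle u,\xi\rangle-\theta\alpha\langle v,p\rangle\to0. \tag{4.2}$$

The same argument applies to $v$, whose conditional negative logarithmic gradient is $mv-n\theta H^Tu$. With $F=\chi\beta\eta$ it gives

$$\tfrac mn\beta\langle v,\eta\rangle-\theta\beta\langle u,\tilde p\rangle\to0. \tag{4.3}$$

By (2.1), up to errors that vanish in probability,

$$\theta\beta u=S\hat v,\qquad\theta\alpha v=S^T\hat u,\qquad\alpha u=\phi\,S\hat v,\qquad\beta v=\tilde\phi\,S^T\hat u .$$

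Substitute these relations and subtract (4.3) from (4.2). ∎

We next compute the components of $p$ and $\tilde p$ orthogonal to the leading singular vectors.

**Lemma 4.2.** *We have $Qd=O(1/n)$ and $P\tilde d=\frac mn\zeta+O(1/n)$ in Euclidean norm.*

*Proof.* Let $x\perp\hat u$ and $y\perp\hat v$ be unit vectors. Adding a small multiple of $xy^T$ to $Y$ does not change the leading triplet. Hence

$$\zeta'[xy^T]=PN\,\Omega'[xy^T]\,\hat u=-\tau^{-2}(\hat u^TZy)\,PNx. \tag{4.4}$$

The number $n\langle y,d\rangle$ is the trace of $x\mapsto\xi'[xy^T]$. Compute it in an orthonormal basis containing $\hat u$. Each basis vector $x\perp\hat u$ contributes zero, because $x^TNx=0$. The vector $\hat u$ contributes $O(1)$.

Similarly, $n\langle x,\tilde d\rangle$ is the trace of $y\mapsto\eta'[xy^T]$. On $\hat v^\perp$ this map is

$$y\mapsto\langle x,\zeta\rangle y+Y^T\zeta'[xy^T].$$

By (4.4), the second term has rank at most one and bounded norm. The trace is therefore $m\langle x,\zeta\rangle+O(1)$. ∎

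The remaining components measure the response of $\zeta$ to rotations in planes containing $\hat u$. Commutators of such rotations generate all rotations. This is why a statistic of the whole matrix can appear in the next identity.

**Lemma 4.3.** *We have $\langle\hat v,p\rangle-\langle\hat u,\tilde p\rangle=\kappa+O(1/n)$.*

*Proof.* Put $A_i=e_i\hat u^T-\hat ue_i^T$ and $M=N(\Omega-I)$, so that $\zeta=PM\hat u$. Using $\hat u^TY=\hat\sigma\hat v^T$, $\hat\sigma'[E]=\hat u^TE\hat v$ and $\zeta\perp\hat u$, we obtain

$$\langle\hat v,d\rangle=\frac1n\sum_ie_i^T\zeta'[e_i\hat u^TY],\qquad\langle\hat u,\tilde d\rangle=\frac1n\sum_ie_i^T\zeta'[\hat ue_i^TY].$$

It follows that

$$\langle\hat v,p\rangle-\langle\hat u,\tilde p\rangle=\zeta^T\Omega\hat u+\frac1n\sum_ie_i^T\zeta'[A_iY]. \tag{4.5}$$

For the first term, note that $\Omega\hat u\perp\hat u$, that $M^T=(\Omega+I)N$, and that $\Omega N\Omega$ is antisymmetric. Thus

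$$\zeta^T\Omega\hat u=\hat u^T(\Omega+I)N\Omega\hat u=\hat u^TN\Omega\hat u. \tag{4.6}$$

For the second term, $A_iY$ is an infinitesimal left rotation of $Y$. In this direction,

$$\hat u'=Pe_i,\qquad P'=-Pe_i\hat u^T-\hat ue_i^TP,\qquad\Omega'=-KA_i-A_iK^T .$$

The three terms of $\zeta'=P'M\hat u+PM\hat u'+PN\Omega'\hat u$ contribute

$$\begin{aligned}
\sum_ie_i^TP'M\hat u&=-(n-1)\,\hat u^TM\hat u,\\
\sum_ie_i^TPM\hat u'&=\operatorname{Tr}M-\hat u^TM\hat u,\\
\sum_ie_i^TPN\Omega'\hat u&=-\operatorname{Tr}(PNKP)-(\hat u^TK\hat u)\operatorname{Tr}(PN)+\hat u^TKPN\hat u .
\end{aligned}$$

Antisymmetry of $N$ gives

$$\operatorname{Tr}(PN)=0,\qquad\hat u^TM\hat u=\hat u^TN\Omega\hat u,\qquad\operatorname{Tr}M=\operatorname{Tr}(N\Omega)=2\operatorname{Tr}(NK).$$

Also $\operatorname{Tr}(PNKP)=\operatorname{Tr}(NK)+O(1)$. The second term of (4.5) is therefore

$$\frac1{2n}\operatorname{Tr}(N\Omega)-\hat u^TN\Omega\hat u+O(1/n).$$

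Adding (4.6) proves the lemma. ∎

Now split the vectors in Lemma 4.1 into their components along and orthogonal to $\hat u$ and $\hat v$. This gives

$$\Big\langle S,\ P(\phi\xi+\tilde p)\hat v^T-\hat u\big(\tfrac mn\tilde\phi\eta+p\big)^TQ\Big\rangle-(\hat u^TS\hat v)\big(\langle\hat v,p\rangle-\langle\hat u,\tilde p\rangle\big)\to0 .$$

By (A2) and the spectral gap, $\varphi(\hat\sigma)\to\phi$, $\tilde\varphi(\hat\sigma)\to\tilde\phi$ and $\hat w\to w$. Lemma 4.2 then shows that the matrix paired with $S$ is $T+o_P(1)$ in Frobenius norm. Since $\hat u^TS\hat v\to w$, Lemma 4.3 proves part a).

The matrix $T$ is orthogonal to every $\hat u_i\hat v_i^T$. For every shrinker, therefore,

$$\|S-\hat S_+\|_F^2-\|S-\hat S\|_F^2=-2\varepsilon\langle S,T\rangle+\varepsilon^2\|T\|_F^2 .$$

Part b) follows from a) because $\varepsilon=O_P(1)$. ∎

## 5. Proof of Theorem 2.1

We have $R_n^{\rm shr}\ge R_n$ and $\limsup\mathcal W_n\le2b$. By passing to subsequences, we may therefore assume that $\mathcal W_n\to\mathcal W\in(0,2b]$. In this section, $C$ depends only on $c$, $\mu$ and $\theta_1$, and may change from line to line.

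**Reduction to left rotations.** The triangle inequality and orthogonal invariance of the nuclear norm give

$$\mathcal W_n\le\mathsf W(X,UX)+\mathsf W(X,XV^T).$$

Our assumptions are preserved by transposition, so we may assume that $\mathsf W(X,UX)\ge\mathcal W_n/2$. We may also take $U$ to be Haar on $SO(n)$. Indeed, a reflection changes a matrix by a rank-one term, which affects $\mathsf W$ by $O(1/n)$.

Put $L=\rho_1+2+c^{-1/2}$ and $\tau=\mathcal W/(16L)$, and let $G$ and $Z$ be as in Algorithm 1. The norms of $Y$, $G$ and $Z$ are at most $L$ with probability tending to one, and so are their expectations for large $n$. Since $\mathsf W(X,Z)\le\tau L+o(1)$, we have $\mathsf W(Z,UZ)>\mathcal W/4$ for large $n$.

By Kantorovich duality, there is a function $f$, 1-Lipschitz for the nuclear norm, with

$$\mathbb Ef(UZ)-\mathbb Ef(Z)>q\,\mathcal W/4. \tag{5.1}$$

After mollification we may assume that $f$ is smooth, with bounded second derivatives for each $n$. The Lipschitz condition says that $\|\nabla f\|\le1$.

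**Interpolating between $Z$ and $UZ$.** Let $E_{ij}=e_ie_j^T-e_je_i^T$, and define

$$J_{ij}g(z)=\langle\nabla g(z),E_{ij}z\rangle,\qquad\mathcal L=\frac1n\sum_{i<j}J_{ij}^2 .$$

Give $SO(n)$ the bi-invariant metric in which the $E_{ij}$, $i<j$, are orthonormal. Its Ricci curvature is $(n-2)/2$ and its diameter is at most $\pi\sqrt{n/2}$ [14]. Let $U_s$ be the diffusion started at the identity whose generator is $1/n$ times the Laplacian, taken independent of $Z$.

If the Ricci curvature is at least $k$, the heat semigroup $e^{t\Delta}$ contracts Wasserstein distances by the factor $e^{-kt}$ [19]. For $n\ge4$ we can therefore couple $U_s$ and $U$ so that $\mathbb E\|U_s-U\|_F\le\pi\sqrt n\,e^{-s/4}$. Hence

$$|\mathbb Ef(U_sZ)-\mathbb Ef(UZ)|\le Cq\,e^{-s/4}.$$

Take $s_0=4\log(C/\mathcal W)$ with $C$ large. Then (5.1) gives $\mathbb Ef(U_{s_0}Z)-\mathbb Ef(Z)\ge q\mathcal W/8$.

The function $f_s(z)=\mathbb Ef(U_sz)$ satisfies $\partial_sf_s=\mathcal Lf_s$ and $\|\nabla f_s\|\le1$. By the mean value theorem, there is an $s\le s_0$ with

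$$\mathbb E\,\mathcal Lf_s(Z)\ge\frac{q\,\mathcal W}{8s_0}.$$

**Construction of the probe.** Define

$$N_0(z)=\nabla f_s(z)\,z^T-z\,\nabla f_s(z)^T .$$

This matrix is antisymmetric, its entries are $J_{ij}f_s(z)$, and its norm is at most $2\|z\|$.

Given $Y$, the density of $Z$ has negative logarithmic gradient $nH$. The vector field $z\mapsto E_{ij}z$ is divergence free, and

$$\langle H,E_{ij}Z\rangle=(HZ^T-ZH^T)_{ij}=\Omega_{ij}.$$

Integration by parts gives $\mathbb EJ_{ij}g(Z)=n\,\mathbb E[g(Z)\Omega_{ij}]$. Taking $g=(N_0)_{ij}$ and summing over $i<j$, we find

$$\mathbb E\,\mathcal Lf_s(Z)=-\tfrac12\mathbb E\operatorname{Tr}\big(N_0(Z)\Omega\big). \tag{5.2}$$

Use the probe

$$\mathsf N(z)=-\frac1{2L}N_0(z)\,\mathbf 1\{\|z\|\le L\}.$$

The moment bounds in (A2) make the truncation negligible. Thus

$$\mathbb E\kappa\ge\frac{\mathcal W}{Cs_0}-o(1). \tag{5.3}$$

**The gain.** Let $\mathcal E$ be the event that $\|Y\|,\|G\|\le L$ and that $\varphi(\hat\sigma)$, $\tilde\varphi(\hat\sigma)$ and $\hat w$ are within a factor of two of their limits. This event is determined by $(Y,G)$, and its probability tends to one. On $\mathcal E$,

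$$\|H\|,\ \|\Omega\|,\ |\zeta|\le C/\tau,\qquad\|T\|_F\le C/\tau^2 .$$

Given any shrinker, apply the correction of Algorithm 1 on $\mathcal E$ only. The remainder in Theorem 2.4-b) is then bounded by a $\tau$-dependent constant times $1+\|S\|_F$, so it also vanishes in expectation. Randomized estimators cannot improve on the Bayes risk $R_n$. By Jensen's inequality and (5.3),

$$R_n^{\rm shr}-R_n\ge C^{-1}\tau^4\,\mathbb E[\kappa^2\mathbf 1_{\mathcal E}]-o(1)\ge\frac{\mathcal W^6}{Cs_0^2}-o(1).$$

Since $s_0^2\le C/\mathcal W$, the theorem follows. ∎

## 6. Proof of Theorem 2.2

We first show that the score of the noise is close to a spectral function. We then use this to express the non-principal part of each signal vector through posterior scores, which cannot be estimated.

For an odd polynomial $p(t)=\sum_ja_jt^{2j+1}$, write $p(X)=\sum_ja_j(XX^T)^jX$. For a random matrix $A$, write $\|A\|_{(n)}^2=n^{-1}\mathbb E\|A\|_F^2$.

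**Lemma 6.1.** *Assume (A2), (R) and $\mathcal W_n\to0$. For every $\epsilon>0$ there is a deterministic odd polynomial $p$ such that*

$$\limsup_n\|\psi_0(X)-p(X)\|_{(n)}\le\epsilon .$$

*Proof.* We use the standard identities

$$\psi_s(X_s)=\mathbb E[B_s/s\mid X_s]=\mathbb E[\psi_{s'}(X_{s'})\mid X_s],\qquad0\le s'<s .$$

They imply $\|\psi_{s'}(X_{s'})-\psi_s(X_s)\|_{(n)}^2=\mathcal F_n(s')-\mathcal F_n(s)$. Choose $h>0$ with $\limsup_n[\mathcal F_n(0)-\mathcal F_n(3h)]\le\epsilon^2$.

*Step 1: an equivariant approximation.* Let $\psi_s^\circ$ be the score of $X_s^\circ=X^\circ+B_s$. De Bruijn's identity for relative entropy [22] reads

$$\frac d{ds}\mathrm{KL}(X_s\,\|\,X_s^\circ)=-\frac{n^2}2\|\psi_s(X_s)-\psi_s^\circ(X_s)\|_{(n)}^2 .$$

By convexity of relative entropy and (2.2),

$$\mathrm{KL}(X_{2h}\,\|\,X_{2h}^\circ)\le\frac n{4h}\mathbb E\|X-X^\circ\|_F^2=o(n^2).$$

Hence there is $s=s_n\in[2h,3h]$ with $\|\psi_s(X_s)-\psi_s^\circ(X_s)\|_{(n)}\to0$.

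Put $\Phi(x)=\mathbb E\,\psi_s^\circ(x+B_{s-h})$. This function is smooth and satisfies $\Phi(UxV^T)=U\Phi(x)V^T$ for all orthogonal $U$ and $V$. Conditioning on $X_h$ gives

$$\limsup_n\|\psi_h(X_h)-\Phi(X_h)\|_{(n)}\le\epsilon. \tag{6.1}$$

By equivariance, $\|\psi_s^\circ(X_s)\|$ has the same law as $\|\psi_s^\circ(X_s^\circ)\|$. Its moments are therefore bounded by those of $\|B_s/s\|$, and the same holds for $\|\Phi(X_h)\|$. Gaussian integration by parts and Bessel's inequality give

$$\mathbb E\|D\Phi(X_h)\|_{\rm HS}^2\le\frac n{s-h}\mathbb E\|\psi_s^\circ(X_s)\|_F^2\le C_hn^2 .$$

*Step 2: nearby singular values have nearby coefficients.* Almost surely $X_h=\sum_i\sigma_ix_iy_i^T$ has distinct nonzero singular values. Equivariance under sign changes gives $\Phi(X_h)=\sum_i\gamma_ix_iy_i^T$.

Differentiating the equivariance relation shows that the mutually orthogonal matrices $x_iy_j^T\pm x_jy_i^T$ are eigenvectors of $D\Phi(X_h)$, with eigenvalues $(\gamma_i\mp\gamma_j)/(\sigma_i\mp\sigma_j)$. Therefore

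$$\mathbb E\sum_{i<j}\bigg[\Big(\frac{\gamma_i-\gamma_j}{\sigma_i-\sigma_j}\Big)^2+\Big(\frac{\gamma_i+\gamma_j}{\sigma_i+\sigma_j}\Big)^2\bigg]\le C_hn^2. \tag{6.2}$$

By Wick's formula and Gaussian concentration, normalized traces of words in $X$, $B_h$ and their transposes converge to constants, in probability and in mean. This is rectangular asymptotic freeness [2]. In particular, $(X_hX_h^T)^{1/2}$ has a compactly supported limiting spectral law $\mu_h$.

Choose $L$ with $\mathbb P(\|X_h\|>L)\to0$. Partition $[0,L]$ into $O(1/\ell)$ intervals of length at most $\ell$, whose nonzero endpoints are not atoms of $\mu_h$. Replace $\gamma_i$ by zero on the first interval, and by the interval average $\bar\gamma_I$ on every other interval $I$.

If $I$ contains $n_I$ singular values, then, with sums over these values,

$$\sum_i(\gamma_i-\bar\gamma_I)^2=\frac1{n_I}\sum_{i<j}(\gamma_i-\gamma_j)^2,\qquad 2(n_I-1)\sum_i\gamma_i^2=\sum_{i<j}\big[(\gamma_i-\gamma_j)^2+(\gamma_i+\gamma_j)^2\big].$$

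Use the second identity on the first interval and the first identity on the others. By (6.2), intervals with $n_I\ge\ell^{3/2}n$ contribute $O_h(\ell^{1/2})$ to the squared $\|\cdot\|_{(n)}$ error. The remaining intervals contain $O(\ell^{1/2}n)$ singular values in total. They also contribute $O_h(\ell^{1/2})$, because $|\gamma_i|\le\|\Phi(X_h)\|$.

The indicator of each interval other than the first can be approximated in $L^2(\mu_h)$ by odd polynomials. Take $\ell$ small and use (6.1). We obtain odd polynomials $p_1,\dots,p_d$, orthonormal in $L^2(\mu_h)$, such that $\psi_h(X_h)$ is asymptotically within $2\epsilon$ in $\|\cdot\|_{(n)}$ of its Frobenius projection onto the span of the $p_l(X_h)$.

*Step 3: deterministic coefficients.* The Gram matrix $n^{-1}\langle p_l(X_h),p_{l'}(X_h)\rangle$ converges to the identity. Moreover,

$$n^{-1}\langle\psi_h(X_h),p_l(X_h)\rangle=\mathbb E\big[(nh)^{-1}\langle B_h,p_l(X_h)\rangle\bigm|X_h\big]$$

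converges to a constant. The moment bounds give uniform integrability. So the projection equals $p_*(X_h)+o(1)$ in $\|\cdot\|_{(n)}$ for a deterministic odd polynomial $p_*$, and

$$\limsup_n\|\psi_0(X)-p_*(X_h)\|_{(n)}\le3\epsilon .$$

Now condition on $X$. By Wick's formula, $\mathbb E[p_*(X_h)\mid X]$ is an odd polynomial in $X$. Its coefficients are polynomials in $1/n$, $m/n$ and the normalized traces of powers of $XX^T$, so they converge to constants. Jensen's inequality proves the lemma with $3\epsilon$ in place of $\epsilon$. ∎

**The limiting spectral measure of the signal.** Put

$$\mathcal Y=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},$$

and define $\mathcal X$ from $X$ in the same way. Regard $\mathbb R^n$ and $\mathbb R^m$ as the two coordinate subspaces of $\mathbb R^{n+m}$, and let $W_k$ be the matrix with columns $u_k$ and $v_k$.

For nonreal $z$, concentration of Gaussian quadratic forms gives $W_k^T(z-\mathcal X)^{-1}W_l\to\delta_{kl}\operatorname{diag}(\phi(z),\tilde\phi(z))$. The Woodbury identity then gives

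$$W_k^T(z-\mathcal Y)^{-1}W_l\to\frac{\delta_{kl}}{1-\theta_k^2D(z)}\begin{pmatrix}\phi(z)&\theta_kD(z)\\\theta_kD(z)&\tilde\phi(z)\end{pmatrix}. \tag{6.3}$$

Fix $k$ and write $u,v,\theta$ for $u_k,v_k,\theta_k$. For $l=k$, the right side of (6.3) is the Cauchy transform of a positive $2\times2$ matrix measure. Write this measure as $\Lambda\,d\nu$, where $\nu$ is its trace. Its diagonal entries are the symmetrizations of $\nu_k$ and $\tilde\nu_k$. It is supported on $[-b,b]$, together with $\pm\rho_k$ when $k\le r_{\rm eff}$.

Let $\mathcal H$ be the Hilbert space of $\mathbb R^2$-valued functions with inner product $\int f^T\Lambda g\,d\nu$, modulo null functions. For continuous $f=(f_1,f_2)$ of polynomial growth, put

$$[f]=f_1(\mathcal Y)u+f_2(\mathcal Y)v .$$

By (6.3) and the moment bounds, $\langle[f],[g]\rangle\to\langle f,g\rangle_{\mathcal H}$ in probability and in mean.

**The posterior scores.** The joint density of $Y$ and the signal vectors is $\pi_0(Y-S)$ times the Gaussian prior density. Its negative logarithmic gradients in $u$ and $v$ are $ns$ and $m\tilde s$, where

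$$s=u-\theta\psi_0(X)v,\qquad\tilde s=v-\tfrac nm\theta\psi_0(X)^Tu .$$

Since $\pi_0\in W^{1,1}$, we may integrate by parts at fixed $Y$. This gives

$$\mathbb E[su^T\mid Y]=\frac{I_n}n,\quad\mathbb E[\tilde sv^T\mid Y]=\frac{I_m}m,\quad\mathbb E[sv^T\mid Y]=0,\quad\mathbb E[\tilde su^T\mid Y]=0. \tag{6.4}$$

For polynomial $f$ we have

$$\mathcal X[f]=\mathcal Y[f]-\sum_l\theta_l\big(u_l\langle v_l,[f]\rangle+v_l\langle u_l,[f]\rangle\big).$$

The inner products converge to constants, which vanish for $l\ne k$. By induction, each $\mathcal X^ju$ and $\mathcal X^jv$ equals $[f]+o(1)$ in mean square for some polynomial $f$.

Independence of $v$ and $X$ gives

$$\mathbb E|(\psi_0(X)-p(X))v|^2=\tfrac nm\|\psi_0(X)-p(X)\|_{(n)}^2 .$$

By Lemma 6.1, there are therefore polynomials $g^\epsilon$ with $\limsup_n\mathbb E|s-[g^\epsilon]|^2\le\epsilon$. They are Cauchy in $\mathcal H$ as $\epsilon\to0$; call their limit $g$. Define $\tilde g$ from $\tilde s$ in the same way.

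Let $\mu^{\rm s}$ and $\tilde\mu^{\rm s}$ be the symmetrizations of $\mu$ and $\tilde\mu$. For bounded continuous $f$, (6.4) gives

$$\langle f,g\rangle_{\mathcal H}=\lim\mathbb E\langle[f],s\rangle=\int f_1\,d\mu^{\rm s},\qquad\langle f,\tilde g\rangle_{\mathcal H}=\int f_2\,d\tilde\mu^{\rm s}.$$

Thus $\mu^{\rm s}$ and $\tilde\mu^{\rm s}$ have densities $\varrho$ and $\tilde\varrho$ with respect to $\nu$, and

$$\Lambda g=(\varrho,0)^T,\qquad\Lambda\tilde g=(0,\tilde\varrho)^T. \tag{6.5}$$

**The non-principal part cannot be estimated.** By (P), for $\nu$-almost every point of $[-b,b]$, we have $\Lambda_{11}=0$ where $\varrho=0$, and $\Lambda_{22}=0$ where $\tilde\varrho=0$. Positivity forces $\Lambda_{21}=0$ in either case. With the convention $0/0=0$, (6.5) yields

$$\Lambda\Big(e_1-\frac{\Lambda_{11}}\varrho\,g-\frac{\Lambda_{21}}{\tilde\varrho}\,\tilde g\Big)=0\qquad\text{on }[-b,b].$$

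Let $\chi$ be a bounded, even, continuous function that equals one near $[-b,b]$ and zero near $\pm\rho_i$ for all $i\le r_{\rm eff}$. Truncate the two coefficients above and approximate them by continuous functions. For each $\epsilon>0$ we obtain bounded continuous $a$ and $\tilde a$ with $\|\chi e_1-ag-\tilde a\tilde g\|_{\mathcal H}\le\epsilon$. Consequently,

$$\limsup_n\mathbb E\big|\chi(\mathcal Y)u-a(\mathcal Y)s-\tilde a(\mathcal Y)\tilde s\big|^2\le\epsilon^2 .$$

Multiply on the right by $v^T$ and condition on $Y$. By (6.4), the two score terms contribute a matrix of Frobenius norm $O(m^{-1/2})$. The Cauchy–Schwarz inequality bounds the remainder by $\epsilon+o(1)$ in mean. Since $\epsilon$ is arbitrary,

$$\mathbb E\big\|\chi(\mathcal Y)\,\mathbb E[uv^T\mid Y]\big\|_F\to0 .$$

The same argument applies with $u$ and $v$ interchanged.

Let $\Pi$ and $\tilde\Pi$ be the projections onto the leading $r_{\rm eff}$ left and right singular vectors of $Y$. By (2.1), $\chi(\mathcal Y)=I-(\Pi\oplus\tilde\Pi)$ with probability tending to one. Summing over $k$ gives

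$$\mathbb E[S\mid Y]-\mathbb E[\Pi S\tilde\Pi\mid Y]\to0$$

in Frobenius norm, in probability. Again by (2.1), $\Pi S\tilde\Pi-\hat S_{\rm opt}\to0$.

All moments of $\|S\|_F$ are bounded, so both limits hold in mean square. This proves a). Part b) follows from

$$R_n=\mathbb E\|S\|_F^2-\mathbb E\big\|\mathbb E[S\mid Y]\big\|_F^2 .\qquad∎$$
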